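# The memory of unlabeled post-processing for regression under demographic parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen, Hebiri and Taturyan (2024) enforce demographic parity in regression, without the sensitive attribute at prediction time, in one pass over $T$ unlabeled points. For $K$ groups they keep about $K\sqrt T$ numbers. We determine how much memory this task needs. To reach Kolmogorov–Smirnov unfairness and excess risk $\delta\approx T^{-1/2}$ on an i.i.d. stream, $\Theta(K\delta^{-1/2}\log(1/\delta))$ bits are necessary and sufficient. If the law of the stream changes once, at a known time, the answer becomes
$$\tilde\Theta(\delta^{-a_K}),\qquad a_K=\min\Big\{2,\ \frac{3K+1}{K+3}\Big\}.$$
One change point thus raises the memory from $T^{1/4}$ to $T^{7/10}$ for two groups. From five groups on, storing the data is optimal up to logarithms. The lower bounds allow unlimited samples and computation.

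## 1 Introduction

Demographic parity asks that a prediction have the same law in every sensitive group. When the group is known at prediction time (*awareness*), optimal fair regression reduces to matching one-dimensional quantiles (Chzhen et al., 2020; Le Gouic et al., 2020). Under *unawareness*, the optimal rule depends jointly on the regression function and on the conditional group probabilities, and its level sets are more complicated (Divol and Gaucher, 2024).

Chzhen, Hebiri and Taturyan (2024), henceforth CHT, handle unawareness by stochastic optimization of a smoothed dual objective. Their method, later extended to general constraints (Chzhen et al., 2025), is online: each unlabeled point is used once and discarded. It maintains order $K\sqrt T$ dual variables and assumes an i.i.d. stream.

We ask how far this online guarantee can be improved. Can the memory be reduced? Can the i.i.d. assumption be dropped, even in the simple case where the records of two sites are read one after the other? We know of no earlier memory lower bound for fair post-processing.

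**Contributions.** **i)** For i.i.d. streams we find the optimal memory up to absolute constants. **ii)** For streams with one change point we construct instances that require polynomially more memory. **iii)** We match this lower bound, up to logarithms, for every fixed $K$. With $\delta=T^{-1/2}$ and logarithms omitted, the optimal numbers of bits are:

| | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| i.i.d. stream | $T^{1/4}$ | $T^{1/4}$ | $T^{1/4}$ | $T^{1/4}$ |
| one change point | $T^{7/10}$ | $T^{5/6}$ | $T^{13/14}$ | $T$ |

**Organization.** Section 2 fixes the model, Section 3 explains the ideas, Section 4 gives the algorithm, and Section 5 states the main theorems. The proofs are in the appendices.

**Notation.** We write $D=K-1$, $\Lambda=\log(1/\delta)$ and $\mathrm{LSE}_\beta(x)=\beta^{-1}\log\sum_je^{\beta x_j}$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\Lambda$, and $\delta$ is always small enough. Constants $c,C$ may change between lines. They are absolute for i.i.d. streams and may depend on $K$ for streams with a change point.

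## 2 Problem setup

Let $(X,S,Y)$ be the features, the group $S\in[K]$ and the response. The groups are equally likely. As in Theorem 5.1 of CHT, the functions
$$\eta(x)=\mathbb E[Y\mid X=x]\in[-B,B],\qquad t_s(x)=1-K\,\mathbb P(S=s\mid X=x)$$
are known, and the law of $X$ is not. We take $B=1$ unless stated otherwise, since rescaling only changes constants.

A randomized predictor $\pi$ draws $\hat Y\sim\pi(\cdot\mid X)$. Its risk and unfairness are
$$\mathcal R(\pi)=\mathbb E(\hat Y-\eta(X))^2,$$
$$\mathcal U(\pi)=\max_s\sup_y\big|\mathbb P(\hat Y>y\mid S=s)-\mathbb P(\hat Y>y)\big|=\max_s\sup_y\big|\mathbb E[t_s(X)\mathbb I\{\hat Y>y\}]\big|.$$
This Kolmogorov–Smirnov distance is the one used in the benchmark and the experiments of CHT. Let $\mathcal R^\star=\inf\{\mathcal R(\pi):\mathcal U(\pi)=0\}$. We call $\pi$ *$\delta$-accurate* if $\mathcal U(\pi)\le\delta$ and $\mathcal R(\pi)\le\mathcal R^\star+\delta$.

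These quantities involve $X$ only through $z=(\eta,t)$. We therefore identify $X$ with a point of
$$\mathcal Z=[-B,B]\times\Big\{t:\sum_st_s=0,\ \max_st_s\le1\Big\}.$$
Its law $P$ may be any law on $\mathcal Z$ with $\mathbb E_Pt=0$. We consider two kinds of streams of $T$ independent points.

- **I.i.d.** All points have law $P$.
- **One change point.** The first $T/2$ points have law $P_1$, the others have law $P_2$, and $P=(P_1+P_2)/2$.

An *$M$-bit algorithm* keeps one of $2^M$ states between arrivals. An update may be any function of the state, the new point, the time and a free random string. The output $\pi$ is a function of the final state and that string. The algorithm is $\delta$-accurate if, on every instance, its output is $\delta$-accurate with probability at least $2/3$.

**Remark 2.1.** The benchmark of CHT is deterministic. It coincides with ours, at exact parity, once an independent uniform coordinate is appended to $X$. Our lower bounds therefore apply to it too.

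## 3 Our methodology

**A coarser grid.** Let $y_\ell=\ell/L$ for $|\ell|\le L$. CHT bound the price of this grid by $O(1/L)$. Unbiased rounding gives a better bound.

**Lemma 3.1 (Price of discretization).** *Exactly fair predictors supported on the grid have infimal risk at most $\mathcal R^\star+1/(4L^2)$.*

We set $L=\lceil\delta^{-1/2}\rceil$, $q=2KL$ and $\gamma=\delta/\Lambda^5$, and assume $K\le1/\delta$.

**A dual objective with variable temperature.** For a law $Q$ on $\mathcal Z$, define $V_Q(\pi)\in\mathbb R^q$ by
$$V_Q(\pi)_{s\ell}=\mathbb E_Q[t_s\mathbb I\{\hat Y>y_\ell\}],\qquad s\in[K],\ -L\le\ell<L.$$
For predictors on the grid, $\mathcal U=\|V_P\|_\infty$. For $w\in\mathbb R^q$, put
$$\lambda_\ell=\Big(\sum_{\ell'<\ell}w_{s\ell'}\Big)_{s\in[K]},\qquad \nu(w)=\sum_{s,\ell}\sqrt{w_{s\ell}^2+q^{-2}},\qquad \beta=\frac1{\gamma\nu(w)},$$
$$\pi_w(y_\ell\mid z)\propto e^{\beta(\langle\lambda_\ell,t\rangle-(\eta-y_\ell)^2)},$$
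$$F_Q(w)=\mathbb E_Q\,\mathrm{LSE}_\beta\Big(\big(\langle\lambda_\ell,t\rangle-(\eta-y_\ell)^2\big)_\ell\Big)+\frac\delta4\nu(w).$$
This is the softmax family of CHT, with cumulative constraints and a temperature that grows with $w$. The latter choice guarantees $\beta\|\lambda_\ell\|_1\le1/\gamma$ for every $w$.

**Lemma 3.2 (Small gradients suffice).** *Every $F_Q$ is convex. Its gradient is $\delta^{-O(1)}$-Lipschitz and has sup norm at most $K$. Moreover, $F_P(0)-\inf F_P\le2$, and $\pi_w$ is $\delta$-accurate whenever $\|\nabla F_P(w)\|_\infty\le\delta/4$.*

**Compressing the past.** With a change point, the relevant $w$ is unknown while the first half is being read. The algorithm needs a summary that works for whichever $w$ is required later.

**Lemma 3.3 (Compression).** *Let $K\le4$, and let $P'$ be a finitely supported law on $\mathcal Z$. There is a random law $Q$, supported on $\tilde O(\delta^{-a_K})$ atoms of $P'$, such that for every $w$ with $\|w\|_1\le\delta^{-3}$,*
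$$\mathbb E\|V_Q(\pi_w)-V_{P'}(\pi_w)\|_\infty\le\gamma(2+\log2q).$$

The proof combines two properties of $\pi_w$: it is an exponential family in $z$, and it is monotone in $\eta$.

**The future can interrogate the past.** The lower bound rests on the variety of decision boundaries that fair regression can be forced to use. The next lemma produces a Lagrange multiplier whose minimizers change sign across a prescribed curve.

**Lemma 3.4 (Prescribed boundaries).** *There is $c_0>0$ with the following property. Let $g\in C^2[1,8]$ satisfy $|g|,|g'|,|g''|\le c_0$. Then there is a $21$-Lipschitz $\varphi:[-10,10]\to\mathbb R$ such that $\varphi(y)+250y^2$ is convex and, for all $\rho\in[1,4]$ and $|\eta|\le1/100$, the function $\mathcal L(y)=(y-\eta)^2-\rho\varphi(y)$ has all its minimizers in $[-9,9]$ and satisfies*
$$\mathcal L(y)\ge\min\mathcal L+|\eta-g(\rho)|\qquad\text{whenever }\ \mathbb I\{y>0\}\ne\mathbb I\{\eta>g(\rho)\}.$$

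We let $P_1$ hide $N$ numbers in small perturbations of a thin slab. We then choose $P_2$ so that every accurate predictor splits the slab along a given sine wave in a given direction. Since the predictor is nearly fair, it reveals the group imbalance of $P_1$ on one side of the wave.

A heuristic count explains the exponent. A slab of height $n\delta$ admits waves of bounded curvature with frequency $k\approx(n\delta)^{-1/2}$. Cut it into $N=nm^D$ cells, with $m=kn$. A wave meets about $m^D$ cells, so the imbalance fluctuates by $m^{D/2}/N$. Setting this equal to $\delta$ gives $N=\delta^{-(3K+1)/(K+3)}$. At $K=5$ the solution reaches $n\approx1$.

**Relation to earlier work.** The closest memory bounds concern linear models. Andoni et al. (2020) prove lower bounds of order up to $\delta^{-1/2}$ for streaming SVM optimization. They also append points that interrogate the earlier data, and they note that i.i.d. streams are easier. In fixed dimension $d$, evaluating the SVM objective takes $\tilde\Theta(\delta^{-2d/(d+3)})$ space (Li et al., 2023), and halfspace counting needs only $\tilde O(\delta^{-2d/(d+1)})$ points (Matoušek et al., 1993). These exponents stay below $2$ in every fixed dimension. Here $\mathcal Z$ has dimension $K$, and the exponent reaches $2$ in dimension five.

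Several tools are borrowed. The covering in Lemma 3.3 adapts the parametrizations of Minty (1962) and Dudley (1974). Its last step is in the spirit of potential methods in discrepancy theory (Bansal et al., 2022; Pesenti and Vladu, 2023). The lower bound uses Fourier averaging as in Beck and Chen (1987), and sequences of nearly orthogonal queries as in Sherstov (2012).

## 4 Proposed algorithm

Like CHT, we make the gradient small by increasing a regularization parameter geometrically (Allen-Zhu, 2018; Foster et al., 2019). In this section and in Appendix C, $\|\cdot\|$ is the $\ell_r$ norm with $r=1+1/\log q$. Its dual norm satisfies $\|x\|_\infty\le\|x\|_*\le e\|x\|_\infty$. The function $\frac12\|\cdot\|^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|$ (Ball et al., 1994).

Let $\mu_j=2^{j-1}\gamma^2$. Choose $J=O(\Lambda)$ so that $\mu_J$ exceeds the Lipschitz bound of Lemma 3.2 in these norms. Put $T_0=2\lceil K^2/\gamma^2\rceil$ and $T=JT_0$.

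> **Algorithm 1.** Start from $w_0=0$. For $j=1,\dots,J$, let $h_j(w)=\frac{\mu_j}2\|w-w_{j-1}\|^2$ and compute $w_j$ as follows. Return $\pi_{w_J}$.
>
> **(a) I.i.d. stream.** Run dual averaging (Xiao, 2010) on the next $T_0$ points. At step $i$, evaluate the one-sample gradient at $x_i=\arg\min\{\langle\bar g_{i-1},\cdot\rangle+h_j\}$, and round its coordinates without bias to adjacent integers. Call the result $g_i$. Here $\bar g_i$ is the mean of $g_1,\dots,g_i$, and $\bar g_0=0$. Set $w_j=x_{T_0+1}$.
>
> **(b) One change point.** Deal the points cyclically into $J$ substreams, and keep a summary $Q_j$ of each. For $K\le4$, use Lemma 3.3 with merge-and-reduce (Bentley and Saxe, 1980). For $K\ge5$, keep the empirical law. After the pass, set $w_j=\arg\min\{F_{Q_j}+h_j\}$.

Stored numbers are rounded to precision $\delta^C$, for a large constant $C$.

**Lemma 4.1.** *Let $\bar w_j=\arg\min\{F_P+h_j\}$. Then*
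$$\|\nabla F_P(w_J)\|_\infty\le2\gamma+4\sum_{j\le J}\mu_j\|w_j-\bar w_j\|.$$

## 5 Theoretical guarantees

**Theorem 5.1 (I.i.d. streams).** *Let $2\le K\le1/\delta$. Whatever $T$ is, every $\delta$-accurate algorithm has*
$$M\ge cK\delta^{-1/2}\log(1/\delta).$$
*Algorithm 1(a) is $\delta$-accurate with $M\le CK\delta^{-1/2}\log(1/\delta)$ and $T=\tilde O(K^2/\delta^2)$.*

The memory of CHT can thus be reduced from $K\sqrt T$ to about $KT^{1/4}$, and no further. The guarantee involves no norm of dual variables.

The exponent $1/4$ is also a lower bound under the atomwise criterion of CHT. For fixed $K$, a violation of Euclidean norm $\tilde O(T^{-1/2})$ over $O(\sqrt T)$ atoms gives $\mathcal U=\tilde O(T^{-1/4})$. If the excess risk is $\tilde O(T^{-1/2})$, inequality (6) below then forces $M\ge T^{1/4}/\mathrm{polylog}\,T$.

**Theorem 5.2 (One change point).** *Fix $K\ge2$. Whatever $T$ is, every $\delta$-accurate algorithm has*
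$$M\ge\begin{cases}c\,\delta^{-(3K+1)/(K+3)}/\log(1/\delta),&K\le4,\\ c\,\delta^{-2},&K\ge5.\end{cases}$$
*Algorithm 1(b) is $\delta$-accurate with $M=\tilde O(\delta^{-a_K})$ and $T=\tilde O(\delta^{-2})$.*

In particular, with the $\tilde O(1/\delta)$ memory of CHT, no algorithm is accurate after a change point, even for two groups.

**Remark 5.1 (The role of unawareness).** Under awareness, $t$ takes only $K$ values. Rounding $\eta$ to a mesh $c\delta$ changes risks by $O(c\delta)$, and each $Q_j$ can then be stored exactly as a histogram. So $\tilde O(K/\delta)$ bits suffice with a change point. Theorem 5.2 separates the two settings polynomially for every fixed $K\ge2$.

## 6 Conclusion

Unlabeled post-processing can use far less memory than the method of CHT, but only because the stream is identically distributed. After one change point, the optimal memory depends sharply on the number of groups. With five groups it is the size of the data, up to logarithms.

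**Limitations.** We treat known $\eta$ and $t$, equally likely groups, and the exactly fair benchmark. The lower bounds carry over to any model that contains this case. Theorem 5.2 concerns Kolmogorov–Smirnov unfairness and leaves logarithmic gaps. Lemma 3.3 uses a minimax argument, so we claim no running time for Algorithm 1(b).

## A Proofs of Lemmas 3.1, 3.2 and 3.4

**Proof of Lemma 3.1.** Clip a fair prediction to $[-1,1]$, and round it without bias to an adjacent grid point using independent noise. Both operations preserve independence from $S$. Clipping does not increase the risk, and rounding adds a variance of at most $1/(4L^2)$. ∎

**Proof of Lemma 3.2.** Let $H$ denote entropy. We have
$$\mathrm{LSE}_\beta(x)=\max_p\{\langle p,x\rangle+\gamma\nu(w)H(p)\}$$
over probability vectors $p$, with the maximum attained at the softmax. Since $H\ge0$ and $\nu$ is convex, $F_Q$ is convex. Writing $\bar H_Q=\mathbb E_QH(\pi_w(\cdot\mid z))\le\log(2L+1)$, we get
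$$\nabla F_Q(w)=V_Q(\pi_w)+(\delta/4+\gamma\bar H_Q)\nabla\nu(w).\tag{1}$$
The sup norm bound follows from $|t_s|\le K-1$ and $\|\nabla\nu\|_\infty\le1$.

Since $\nu\ge\max\{1,\|w\|_1\}$, the logits of $\pi_w$ have partial derivatives $O(K/\gamma)$ in $w$. The softmax and its entropy are $O(\log L)$-Lipschitz in the logits, and $\nabla\nu$ is $q$-Lipschitz. This gives the smoothness. Also, $F_P(0)\le1$ and $F_P(w)\ge\mathbb E[\langle\lambda_0,t\rangle-\eta^2]\ge-1$.

Now suppose $\|\nabla F_P(w)\|_\infty\le\delta/4$, and put $\delta_1=\delta/4+\gamma\bar H_P\le\delta/2$. By (1), $\mathcal U(\pi_w)\le3\delta/4$. For any exactly fair $\pi^\circ$ on the grid, the variational formula gives
$$\mathcal R(\pi_w)-\mathcal R(\pi^\circ)\le\langle w,V_P(\pi_w)\rangle+\gamma\nu\bar H_P.$$
By (1) and $\langle w,\nabla\nu\rangle\ge\nu-1$, the right side is at most $\delta\nu/4-\delta_1(\nu-1)+\gamma\nu\bar H_P=\delta_1$. Lemma 3.1 concludes. ∎

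**Proof of Lemma 3.4.** Put $\Gamma(\kappa)=\kappa g(1/\kappa)$ on $[1/8,1]$. For small $c_0$ we have $|\Gamma|,|\Gamma'|,|\Gamma''|\le1/100$. Define
$$\Phi(y,\kappa)=\frac1\kappa+\kappa y^2-2y\Gamma(\kappa),\qquad\varphi(y)=\min_{\kappa\in[1/8,1]}\Phi(y,\kappa).$$
For $|y|\le10$ we have $\partial_\kappa^2\Phi\ge1$, $\partial_y^2\Phi\ge0$ and $|\partial_y\Phi|,|\partial_y\partial_\kappa\Phi|\le21$. So $\varphi$ is $21$-Lipschitz. The function $\Phi+250y^2$ is jointly convex, and hence its partial minimum $\varphi+250y^2$ is convex.

Taking $\kappa=1/8$ gives $\mathcal L(y)\ge y^2/2-33>0$ for $9\le|y|\le10$, whereas $\mathcal L(0)=\eta^2-\rho<0$. This locates the minimizers.

Taking $\kappa=1/\rho$ gives
$$\mathcal L(y)\ge\eta^2-\rho^2-2y(\eta-g(\rho)).$$
By convexity in $\kappa$, equality holds when $\partial_\kappa\Phi(y,1/\rho)=y^2-2y\Gamma'(1/\rho)-\rho^2$ vanishes. This quadratic has one root in $[1/2,5]$ and one in $[-5,-1/2]$. Hence $\min\mathcal L\le\eta^2-\rho^2-|\eta-g(\rho)|$. When the two indicators differ, $y(\eta-g(\rho))\le0$, so $\mathcal L(y)\ge\eta^2-\rho^2$. ∎

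## B Proof of Lemma 3.3

Let $n=\lceil\gamma^{-(4-D)/(4+D)}\rceil$. Extend $\pi_w$ to all $\eta\in\mathbb R$, and define
$$G(z)=\log\sum_\ell e^{\beta(2\eta y_\ell-y_\ell^2+\langle\lambda_\ell,t\rangle)},\qquad\bar y(z)=\mathbb E[\hat Y\mid z].$$
Then $\partial_\eta G=2\beta\bar y$ and $\|\nabla_tG\|_2\le1/\gamma$, where $\nabla_t$ is taken in the $D$-dimensional space $\sum_st_s=0$. For fixed $t$, the map $\eta\mapsto\bar y$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$.

**Step 1: splitting a threshold probability.** Fix $\ell$ and let $f(z)=\mathbb P(\hat Y>y_\ell\mid z)$. As $\eta$ varies with $t$ fixed,
$$0\le\frac{df}{d\bar y}=\frac{\mathrm{Cov}(\mathbb I\{\hat Y>y_\ell\},\hat Y)}{\mathrm{Var}\,\hat Y}\le\min\Big\{L,\frac1{|\bar y-y_\ell|}\Big\}.$$
The bound $L$ holds because the indicator is $L$-Lipschitz on the grid. If $\bar y<y_\ell$, the covariance equals $\mathbb E[(\hat Y-\bar y)\mathbb I\{\hat Y>y_\ell\}]\le\mathrm{Var}\,\hat Y/(y_\ell-\bar y)$. The case $\bar y>y_\ell$ is symmetric.

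Cut $[-1,1]$ at the points $y_\ell\pm2^j/L$, $j\ge0$, that lie in $(-1,1)$. A *piece* $I$ is one of the resulting closed intervals or one of the cut points. There are $O(\Lambda)$ pieces. Let $z^I=(\eta^I,t)$ be the point for which $\bar y(z^I)$ is the projection of $\bar y(z)$ onto $I$, and put $f_I(z)=f(z^I)$. Telescoping gives
$$f=\sum_{\text{intervals}}f_I-\sum_{\text{cut points}}f_I.\tag{2}$$
For an interval $I$ and points $z,z'$ with the same $t$, the derivative bound gives
$$|f_I(z)-f_I(z')|\le2|\bar y(z^I)-\bar y(z'^I)|/|I|.\tag{3}$$
For every piece and all $z,z'$,
$$(f_I(z)-f_I(z'))^2\le\langle\nabla G(z^I)-\nabla G(z'^I),z^I-z'^I\rangle\le\langle\nabla G(z^I)-\nabla G(z'^I),z-z'\rangle.\tag{4}$$
The middle term is a symmetrized Kullback–Leibler divergence, so the first inequality follows from Pinsker's. The second holds because $\eta>\eta^I$ only if $\bar y(z^I)=\max I$, and $\eta<\eta^I$ only if $\bar y(z^I)=\min I$.

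**Step 2: a partition.** Fix a finitely supported law $\mu$ on triples $(w,s,\ell)$. Sort their pieces into classes: one for the cut points, and one for each dyadic range $\beta|I|\in[a,2a)$. There are $O(\Lambda)$ classes, since $\|w\|_1\le\delta^{-3}$ and intervals have length at least $1/L$. Let $\mathbb E'$ be the average over the pieces of one class, with weights proportional to $\mu$.

We claim that $\mathcal Z$ splits into $O(n(n/\gamma)^{D/2})$ cells such that $\mathbb E'(f_I(z)-f_I(z'))^2\le C/n$ within each cell.

Consider $r(z)=\mathbb E'[\beta\bar y(z^I)]$. For a class of intervals, $r$ is continuous and nondecreasing in $\eta$. Its limits $r_\pm$ at $\pm\infty$ do not depend on $t$, and $r_+-r_-\le2a$. Take as *levels* the midpoints of $n$ equal parts of $[r_-,r_+]$. Move each $z$ in the $\eta$ direction until $r$ reaches the nearest level. All the increments of $\bar y(z^I)$ have the same sign, so (3) gives $\mathbb E'(\Delta f_I)^2\le\mathbb E'|\Delta f_I|\le2/n$ for this move. For the class of cut points, $r$ is constant and no move is needed.

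Now let $z,z'$ have the same level, and average (4). The $\eta$ component vanishes. With $p(z)=t/\gamma+\mathbb E'\nabla_tG(z^I)$, the inequality $\langle x,x'\rangle\le\|x+x'\|_2^2/4$ gives
$$\mathbb E'(f_I(z)-f_I(z'))^2\le\frac\gamma4\|p(z)-p(z')\|_2^2.$$
The values of $p$ lie in a $D$-dimensional ball of radius $C/\gamma$. Cover it by $O((n/\gamma)^{D/2})$ cubes of side $(n\gamma)^{-1/2}$. Define the cell of $z$ by the level and the cube of its moved point. This proves the claim.

**Step 3: a nearly invisible direction.** Put $N_0=C\Lambda n(n/\gamma)^{D/2}$ and $\varsigma=C\Lambda^2/n$. We show that for any points $z_1,\dots,z_N$ with $N\ge N_0$, there is a unit vector $u$ such that
$$\sum_iu_i=0,\qquad\mathbb E_\mu\Big(\sum_iu_i\,t_s(z_i)f(z_i)\Big)^2\le\varsigma.\tag{5}$$
In (2), evaluate each $f_I$ at a fixed representative of the cell of $z$ in the partition for its class. Call the result $\tilde f$. By Step 2 and Cauchy–Schwarz, $\mathbb E_\mu(f-\tilde f)^2(z)\le C\Lambda^2/n$ for every $z$.

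Require $\sum_iu_i=0$, and $\sum_{z_i\in\text{cell}}u_it(z_i)=0$ for every cell of every partition. These conditions leave a subspace of dimension at least $N/2$. On it, $f$ can be replaced by $f-\tilde f$ in (5). The resulting quadratic form has trace at most $CN\Lambda^2/n$, so some unit vector of the subspace satisfies (5).

**Step 4: sparsification.** Fix a finitely supported law of $w$. For a probability vector $x$ on the atoms of $P'$, let $e_w(x)=V_x(\pi_w)-V_{P'}(\pi_w)$. With $\theta=\gamma^2/\varsigma$, minimize
$$\Psi(x)=\mathbb E_w\,\mathrm{LSE}_{1/\gamma}\big(e_w(x),-e_w(x)\big)+\frac\varsigma\gamma\sum_i\big(\theta^2-(\theta-x_i)_+^2\big).$$
The $i$-th summand lies in $[0,2\theta x_i]$. A minimizer $x$ therefore satisfies
$$\mathbb E_w\|e_w(x)\|_\infty\le\Psi(x)\le\Psi(P')\le\gamma(2+\log2q).$$

Suppose that at least $N_0$ coordinates of $x$ lie in $(0,\theta)$. The law of $w$ and the softmax weights of the first term at $x$ define a law $\mu$ on triples $(w,s,\ell)$. Take $u$ from (5) for this $\mu$, supported on those coordinates. Both $u$ and $-u$ are feasible directions. The second derivative of $\Psi$ along $u$ is at most $\varsigma/\gamma-2\varsigma/\gamma<0$, which contradicts minimality.

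Thus $x$ has at most $N_0+1/\theta$ nonzero coordinates. By the choice of $n$, both terms are $\tilde O(\gamma^{-(3D+4)/(D+4)})=\tilde O(\delta^{-a_K})$.

Finally, these sparse vectors and the admissible $w$ form compact sets, on which $\|e_w(x)\|_\infty$ is continuous. Finitely supported laws of $w$ are weakly dense. The minimax theorem gives a random sparse $x$ that works for every $w$. ∎

## C Analysis of the algorithm

**Proof of Lemma 4.1.** Put $b_j=\|\nabla F_P(\bar w_j)\|_*$ and $d_j=\|w_j-\bar w_j\|$. Optimality of $\bar w_j$ gives
$$b_j=\mu_j\|\bar w_j-w_{j-1}\|,\qquad\langle\nabla F_P(\bar w_j),\bar w_j-w_{j-1}\rangle=-b_j^2/\mu_j.$$
Since $F_P(0)-\inf F_P\le2$, we have $b_1\le2\gamma$. For $j\ge2$, monotonicity of the gradient gives
$$0\le\langle\nabla F_P(\bar w_j)-\nabla F_P(\bar w_{j-1}),\bar w_j-\bar w_{j-1}\rangle\le\frac{b_j(b_{j-1}-b_j)}{\mu_j}+(b_j+b_{j-1})d_{j-1}.$$
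Hence $b_j\le b_{j-1}+2\mu_jd_{j-1}=b_{j-1}+4\mu_{j-1}d_{j-1}$. Sum over $j$, and use $\|\nabla F_P(w_J)\|_*\le b_J+\mu_Jd_J$. ∎

**Proof of the upper bounds.** We show that $\mu_j\mathbb Ed_j=O(\gamma\Lambda^3)$ in both cases. Lemma 4.1 then gives $\mathbb E\|\nabla F_P(w_J)\|_\infty=O(\delta/\Lambda)$, and accuracy follows from Markov's inequality and Lemma 3.2. Condition on $w_{j-1}$, and write $\alpha=\mu_j/\log q$ for the strong convexity modulus of $h_j$.

*Case (a).* Define
$$E(g)=\langle g,\bar w_j\rangle+h_j(\bar w_j)-\min_w\{\langle g,w\rangle+h_j(w)\}.$$
This function is convex and $(1/\alpha)$-smooth for $\|\cdot\|_*$, and it vanishes at $\nabla F_P(\bar w_j)$. It also satisfies $\nabla E(\bar g_{i-1})=\bar w_j-x_i$ and $E(\bar g_{i-1})\ge\frac\alpha2\|x_i-\bar w_j\|^2$. Conditionally on the past, monotonicity of $\nabla F_P$ and convexity of $E$ give
$$\mathbb E\langle\bar w_j-x_i,g_i-\bar g_{i-1}\rangle\le\langle\nabla E(\bar g_{i-1}),\nabla F_P(\bar w_j)-\bar g_{i-1}\rangle\le-E(\bar g_{i-1}).$$
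Therefore $\mathbb EE(\bar g_i)\le(1-1/i)\mathbb EE(\bar g_{i-1})+CK^2/(\alpha i^2)$. It follows that $\mathbb EE(\bar g_{T_0})\le CK^2\log T_0/(\alpha T_0)$, and so $\mu_j\mathbb Ed_j=O(\gamma\Lambda^{3/2})$. Rounding $w_j$ adds a negligible error.

The state consists of $w_{j-1}$ and $\sum_ig_i$. These are $2q$ numbers of $O(\Lambda)$ bits each, which gives the memory bound of Theorem 5.1.

*Case (b).* Each stage moves by $O(1/\mu_j)$, so $\|\bar w_j\|_1\le\delta^{-3}$. The point $\bar w_j$ depends only on $Q_1,\dots,Q_{j-1}$, so it is independent of substream $j$ and its summary. Strong convexity and (1) give
$$\alpha d_j\le\|\nabla F_{Q_j}(\bar w_j)-\nabla F_P(\bar w_j)\|_*\le e\|(V_{Q_j}-V_P)(\pi_{\bar w_j})\|_\infty+O(\gamma\Lambda).$$
The substream has $T_0/2$ points from each half. By Hoeffding's inequality, its empirical law has expected error $O(\gamma\sqrt\Lambda)$ in the sup norm above. This settles $K\ge5$.

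For $K\le4$, collect the points in blocks of the size given by Lemma 3.3. Whenever two summaries represent equally many points, replace them by a compression of their average. At the end, $Q_j$ is the weighted average of the $O(\Lambda)$ remaining summaries. Each of the $O(\Lambda)$ levels of merging adds an expected error $O(\gamma\Lambda)$. Rounding points and weights is negligible, since $\pi_w$ is $O(1/\gamma)$-Lipschitz in $z$. Hence $\mu_j\mathbb Ed_j=O(\gamma\Lambda^3)$, with $\tilde O(\delta^{-a_K})$ bits. ∎

## D Lower bound for i.i.d. streams

Both lower bounds use the following fact. It follows by conditioning on the coordinates outside the minor and changing variables.

**Fact D.1.** *Let $\xi$ be uniform on $[-1,1]^N$. If an $R\times N$ matrix $\mathbf A$ has an $R\times R$ minor of absolute value at least $\Delta$, then $\mathbb P(\|\mathbf A\xi-b\|_\infty\le\epsilon)\le\epsilon^R/\Delta$ for every $b$.*

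We prove a bound with separate tolerances. Suppose that the output satisfies $\mathcal U\le\delta'$ and $\mathcal R\le\mathcal R^\star+\delta$ with probability at least $2/3$. Let $\kappa=1/480$. Then, for every integer $1\le m\le\frac14\sqrt{\kappa/\delta}$,
$$M\ge\frac{mK}4\log_2\frac\kappa{8m\delta'}-1.\tag{6}$$
Taking $\delta'=\delta$ and the largest such $m$ proves Theorem 5.1.

We may assume $8m\delta'\le\kappa$. Put $h=1/(4m)$ and $c_j=(4j-2)h$ for $j\in[m]$. Let $t$ determine the group. In group $s$, give the value $\eta=c_j\pm h$ probability $(1\pm\kappa\xi_{sj})/(2m)$, where $\xi$ is uniform on $[-1,1]^{K\times m}$. Equalizing the two masses in each pair is fair, so $\mathcal R^\star\le2\kappa h^2$.

Fix a predictor $\pi$ that succeeds for some $\xi$. For that $\xi$, its risk is at most $3\kappa h^2$. Let $e_{sj}$ be the sum of its conditional squared errors at the two atoms of pair $(s,j)$; this number depends only on $\pi$. Every atom has mass at least $1/(4mK)$, so $\sum e_{sj}\le h^2mK/40$. Call a pair *good* if $s\ge2$ and $e_{sj}\le h^2/10$. There are $R\ge m(K-1)-mK/4\ge mK/4$ good pairs.

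For every $\xi$,
$$\mathbb P(\hat Y>c_i\mid S=s)=\text{const}+\frac\kappa{2m}\sum_j\mathbf A^s_{ij}\xi_{sj},$$
where $\mathbf A^s_{ij}$ is the difference of $\pi((c_i,\infty)\mid\cdot)$ between the upper and lower atoms of pair $(s,j)$. The distances from an atom to the thresholds $c_i$ are distinct odd multiples of $h$. For a good pair, Chebyshev's inequality thus gives
$$\sum_i\big|\mathbf A^s_{ij}-\mathbb I\{i=j\}\big|\le\frac{e_{sj}}{h^2}\sum_{l\ge1}(2l-1)^{-2}\le\frac12.$$
By Gershgorin's theorem, the principal minor of $\mathrm{diag}(\mathbf A^2,\dots,\mathbf A^K)$ on the good pairs has absolute value at least $2^{-R}$.

Condition on $(\xi_{1j})_j$. Success requires each probability above to be within $2\delta'$ of its value for group $1$. By Fact D.1, $\pi$ succeeds with probability at most $(8m\delta'/\kappa)^{mK/4}$ over $\xi$. For each random string there are at most $2^M$ possible outputs. Hence $2/3\le2^M(8m\delta'/\kappa)^{mK/4}$, which gives (6). ∎

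## E Lower bound with one change point

Take $B=10$. We use points $z=(\eta,v)$ with $v\in[-2,2]^D$ and $t=(v,-\sum_iv_i)/(2K)$. Predictions may be clipped to $[-10,10]$, since this increases neither $\mathcal R$ nor $\mathcal U$.

### E.1 Parameters and queries

We first choose large constants $n_0$ and $C_1$, and then a small constant $c_1$. The other constants do not depend on these three. Set
$$n=\begin{cases}\lceil\delta^{-(4-D)/(4+D)}\Lambda\rceil,&D\le3,\\ n_0,&D\ge4,\end{cases}\qquad m=\Big\lfloor\Big(\frac{c_1}{n\delta}\Big)^{2/D}\Big\rfloor,$$
$$u=C_1\delta\log n,\qquad A=nu,\qquad k=m/n,\qquad N=nm^D.$$
Then $N\asymp1/(n\delta^2)$, so it suffices to prove $M\ge N/2$.

A *query* $\omega=(\theta,b,\vartheta)$ is uniform on $[1/D,2/D]^D\times[-2A,3A]\times[0,2\pi]$. It defines
$$g(\rho)=b+A\sin(k\rho+\vartheta),\qquad\rho=\langle\theta,v\rangle,\qquad f_\omega(\eta,v)=\mathbb I\{\eta>g(\rho)\}.$$
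As $\delta\to0$ we have $A\to0$. Moreover,
$$Ak^2\le C_1c_1^{4/D}\,\delta^{1-4/D}n^{-1-4/D}\log n\le c_0$$
by the choice of $n$ and $c_1$. Hence $Ak\to0$ as well, and Lemma 3.4 applies to $g$.

On the slab $[0,A]\times[1,2]^D$ we have $\rho\in[1,4]$. Cut the slab into $N$ cells of height $u$ and side $1/m$, with lower corners $(\eta^j,v^j)$. Fix a nonzero smooth function $\chi^\circ(x_0,\dots,x_D)$ with compact support in $(0,1)^{D+1}$. Put $\chi=\partial_1^D\chi^\circ$ and $\psi=\partial_0\chi$, scaled so that $|\psi|\le1$. A subscript $j$ denotes evaluation at $((\eta-\eta^j)/u,\ m(v-v^j))$. For a function $f$ on the slab with values in $[0,1]$, define
$$a(f)=\frac{m^{D/2}}u\Big(\int\psi_jf\Big)_{j\le N},\qquad a_\omega=a(f_\omega).$$
Each cell has volume $um^{-D}$, so
$$\|a(f)-a_\omega\|_2^2\le\frac1u\int|f-f_\omega|.\tag{7}$$

**Lemma E.1 (Queries are spread out).** *We have $\|a_\omega\|_2^2\le C$, $\ \mathbb E\|a_\omega\|_2^2\ge c$, and $\mathbb E\langle a_\omega,x\rangle^2\le C\|x\|_2^2/N$ for all $x\in\mathbb R^N$.*

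*Proof.* Integrating in $\eta$ gives $(a_\omega)_j=-m^{D/2}\int\chi_j(g(\rho),v)\,dv$, which is $O(m^{-D/2})$. Over one column of cells, $g(\rho)$ varies by at most $2Ak/m=2u$. Only $O(m^D)$ coordinates are therefore nonzero, which gives the first bound.

For the second bound, put $s=(g(\langle\theta,v^j\rangle)-\eta^j)/u$ and $\vartheta'=k\langle\theta,v^j\rangle+\vartheta$. Given $\theta$, the angle $\vartheta'$ is uniform modulo $2\pi$. Given both, $s$ is uniform on an interval of length $5n$ that contains $[-3,3]$. The coordinate vanishes for $|s|>3$, and a Taylor expansion of the sine gives
$$(a_\omega)_j=-m^{-D/2}\Big(\int\chi\big(s+\langle\theta,x\rangle\cos\vartheta',\,x\big)\,dx+O(1/n)\Big).$$
Summing over the cells and using Plancherel's identity in $s$,
$$\mathbb E\|a_\omega\|_2^2=\frac1{10\pi}\,\mathbb E\int|\hat\chi(\sigma,-\sigma\theta\cos\vartheta)|^2\,d\sigma+O(1/n).$$
The leading constant is positive, because $\hat\chi$ is analytic and nonzero, so it cannot vanish on an open set.

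For the third bound, let $\Xi=\sum_jx_j\chi_j$ and $\Xi^\circ=\sum_jx_j\chi_j^\circ$. Their squared $L^2$ norms are at most $Cum^{-D}\|x\|_2^2$, and $|\hat\Xi(\sigma,\zeta)|=|\zeta_1/m|^D|\hat\Xi^\circ(\sigma,\zeta)|$. Expand $e^{i\sigma A\sin y}=\sum_lp_l(\sigma)e^{ily}$, so that $\sum_l|p_l(\sigma)|^2=1$. Extend the integral over $b$ to $\mathbb R$, and apply Plancherel's identity in $b$ and Parseval's in $\vartheta$:
$$\mathbb E\langle a_\omega,x\rangle^2\le\frac{Cm^D}A\int\sum_l|p_l(\sigma)|^2\,\mathbb E_\theta|\hat\Xi(\sigma,-lk\theta)|^2\,d\sigma.$$
The term $l=0$ vanishes. For $l\ne0$, the vector $\zeta=-lk\theta$ has density at most $(2/|\zeta_1|)^D$. The right side is thus at most
$$\frac{Cm^D}A\iint\frac{|\hat\Xi|^2}{|\zeta_1|^D}=\frac CA\iint|\hat\Xi|\,|\hat\Xi^\circ|\le\frac{Cum^{-D}}A\|x\|_2^2=\frac CN\|x\|_2^2.\qquad∎$$

From now on, we condition $\omega$ on $\|a_\omega\|_2^2\ge c/2$. By the first two bounds, this event has probability bounded below. The third bound then survives with a larger constant.

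### E.2 The two halves of the stream

Given $\omega$, take $\varphi$ from Lemma 3.4 and put $\mathcal L_z(y)=(y-\eta)^2-\langle\theta,v\rangle\varphi(y)$. For $z$ in the slab, let $y^*(z)$ be the smallest minimizer of $\mathcal L_z$. It is nondecreasing in $\eta$, because $y$ and $\eta$ interact only through $-2y\eta$. Define the *mirror point*
$$z^\dagger=\Big(y^*+\frac{\rho\,\varphi'_+(y^*)}{2000},\ -\frac v{1000}\Big),$$
where $\varphi'_+$ is the right derivative. Its first coordinate lies in $[-10,10]$. The function $\mathcal L_{z^\dagger}$ is convex and has a zero subgradient at $y^*(z)$. So $y^*(z)$ also minimizes $\mathcal L_{z^\dagger}$.

We use two laws on the slab.

- For $\xi\in[-1,1]^N$, the law $\mu_\xi$ has density $A^{-1}\big(1+\sum_j\xi_j\psi_j/v_1\big)$.
- Under $\mu^\omega$, the vector $v$ is uniform, and $\eta$ has conditional density proportional to $1/(|\eta-g(\rho)|+u/n)$. The normalizing constant is at most $2\log(1+n^2)$.

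Let $\alpha=1/4002$, let $\mathrm{Dir}_0$ be the point mass at the origin, and let $\dagger$ also denote the image of a measure under the mirror map. Set
$$P_1=2\alpha\mu_\xi+(1-2\alpha)\mathrm{Dir}_0,\qquad P_2=2\alpha\big(\mu^\omega+1000(\mu_0+\mu^\omega)^\dagger\big).$$
The law $P_1$ depends only on $\xi$, and $P_2$ only on $\omega$. Each $\psi_j$ integrates to zero in $\eta$, so $\mathbb E_Pv=0$ and the instance is admissible.

**Lemma E.2 (Accurate predictors answer the query).** *Let $\pi$ be $\delta$-accurate for $P$, and let $f(z)=\pi((0,\infty)\mid z)$. There is a number $b'$, determined by $\pi$ and $\omega$, such that*
$$\|a(f)-a_\omega\|_2^2\le C\Big(\frac1{C_1}+\frac{\log n}n\Big),\qquad|\langle a(f),\xi\rangle-b'|\le Cc_1.$$

*Proof.* We first build a fair predictor $\pi^\circ$, by specifying the joint law of the point and its prediction on each component of $P$.

- At the origin, predict $0$.
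- At $z\sim\mu^\omega$, predict $y^*(z)$.
- At a mirror point $z^\dagger$, predict $y^*(z)$.
- At $(\eta,v)\sim\mu_\xi$, redraw $\eta'$ uniformly within the same cell and predict $y^*(\eta',v)$.

In the last case $(\eta',v)\sim\mu_0$. The mirror points therefore cancel the others in $\mathbb E[v\,\mathbb I\{\hat Y>y\}]$ for every $y$. So $\pi^\circ$ is exactly fair, and $\mathcal R(\pi^\circ)=\mathbb E^{\pi^\circ}\mathcal L_z(\hat Y)$.

Only the redrawn points can fail to minimize $\mathcal L_z$, and they lose at most $2u|y^*(\eta,v)-y^*(\eta',v)|$. For fixed $v$, each of the $n$ cells has probability $1/n$, and the oscillations of the monotone function $y^*$ over these cells sum to at most $20$. Hence
$$\mathcal R^\star\le\mathbb E\min\mathcal L_z+40u/n.$$

For $\pi$ itself, write $\varphi(\hat Y)=\varphi(-10)+\int_{-10}^{10}\varphi'(y)\mathbb I\{\hat Y>y\}\,dy$. Since $\mathcal U(\pi)\le\delta$, we get $|\mathbb E\langle\theta,v\rangle\varphi(\hat Y)|\le C\delta$. Together with $\mathcal R(\pi)\le\mathcal R^\star+\delta$, this gives
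$$\mathbb E^\pi\big[\mathcal L_z(\hat Y)-\min\mathcal L_z\big]\le C(\delta+u/n).$$
The integrand is nonnegative, so we may keep only the component $\alpha\mu^\omega$ of $P$. There, by Lemma 3.4, its conditional mean given $z$ is at least $|f-f_\omega|\,|\eta-g(\rho)|$. Splitting the slab at $|\eta-g(\rho)|=u/n$ yields
$$\int|f-f_\omega|\le2u/n+C(\delta+u/n)\log n.$$
With (7), this proves the first bound.

For the second bound, note that $|\mathbb E_P[v_1f]|\le2K\delta$. This expectation equals $\alpha\langle a(f),\xi\rangle/(nm^{D/2})$ plus a term determined by $f$ and $\omega$. It remains to use $\delta nm^{D/2}\le c_1$. ∎

### E.3 Answering requires $N/2$ bits

Draw $\xi$ uniformly from $[-1,1]^N$, independently of $\omega$. The state at time $T/2$ is an $M$-bit message that depends on $\xi$ and not on $\omega$. From the message and $\omega$, a decoder can simulate the second half of the stream and compute $a(f)$ and $b'$.

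Rescale all vectors by a constant so that $\|a_\omega\|_2\ge1$ and $\mathbb E\langle a_\omega,x\rangle^2\le C_2\|x\|_2^2/N$. Take $n_0$ and $C_1$ large, and then $c_1$ small. By Lemma E.2, with probability at least $2/3$ the decoder's output $(a,b')$ satisfies
$$\|a-a_\omega\|_2\le\tfrac14,\qquad|\langle a,\xi\rangle-b'|\le\epsilon:=2^{-32C_2}/10.\tag{8}$$
Fix all other randomness, including the seeds that generate the samples, so that (8) still has probability at least $2/3$ over $(\xi,\omega)$. The encoder and decoder are now deterministic. Let $s(\xi)$ be the probability of (8) given $\xi$.

Run the decoder on the same message with $R=\lfloor N/(16C_2)\rfloor$ independent queries $\omega_i$, obtaining outputs $(a^i,b^i)$. Condition on $\xi$ and on the first $i-1$ queries. The projection of $a_{\omega_i}$ onto $\mathrm{span}(a^1,\dots,a^{i-1})$ has expected squared norm at most $C_2R/N\le1/16$. Its norm thus exceeds $1/2$ with probability at most $1/4$. So, with probability at least $s(\xi)-1/4$, query $i$ satisfies (8) and $a^i$ lies at distance at least $1/4$ from that span. By Jensen's inequality, this happens for all $i$ with probability at least
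$$\mathbb E\,(s(\xi)-1/4)_+^R\ge(5/12)^R.$$

On this event, the Gram determinant of $a^1,\dots,a^R$ is at least $4^{-2R}$. By the Cauchy–Binet formula, the matrix with these rows has an $R\times R$ minor of absolute value at least $4^{-R}2^{-N/2}$.

Now fix the queries and a value of the message. All the outputs are then fixed. If they have such a minor, Fact D.1 shows that a uniform $\xi$ satisfies all the inequalities $|\langle a^i,\xi\rangle-b^i|\le\epsilon$ with probability at most $(4\epsilon)^R2^{N/2}$. A union bound over the messages gives
$$(5/12)^R\le2^M(4\epsilon)^R2^{N/2}.$$
For small $\delta$ we have $R\ge N/(32C_2)$, so $M\ge32C_2R-N/2\ge N/2$. This proves the lower bound of Theorem 5.2. ∎
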